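# A Limited-Memory Cutting Plane Framework for Comparison-Based and First Order Convex Minimization with Hidden Stiff Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for minimizing a convex function on $\mathbb R^d$ that is $L$-smooth along an unknown subspace of codimension $k$ and arbitrary, possibly nonsmooth, in the other directions. Started within distance $R$ of a minimizer, it reaches error $\epsilon$ after $\tilde O(d(k+\sqrt{LR^2/\epsilon}))$ pairwise comparisons of function values and stores $\tilde O(k)$ vectors. Under $\mu$-strong convexity the count is $\tilde O(d(k+\sqrt{L/\mu}))$. When subgradients are available the factor $d$ disappears, and the bound $\tilde O(k+\sqrt{LR^2/\epsilon})$ is optimal up to logarithmic factors. This extends the guarantee of conjugate gradients for large outlier eigenvalues from quadratics to general convex functions. Our main tool is a lower bound on the Gaussian measure that survives a sequence of cuts made at line minimizers. As a special case, logistic regression on unit norm data needs only $\tilde O((R^2/\epsilon)^{1/3})$ gradient evaluations in any dimension.

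## 1 Introduction

In policy search and preference-based tuning, the learner can often do no more than compare two candidates. Convex problems of this kind have two types of guarantee. For smooth strongly convex functions with condition number $\kappa$, direct search needs $\tilde O(d\kappa)$ comparisons (Golovin et al., 2020), and acceleration is possible (Lobanov et al., 2024). Cutting plane methods remove the polynomial dependence on $\kappa$ at the price of $\tilde O(d^2)$ comparisons (Karabag et al., 2021; Zhang and Li, 2024). For nonsmooth functions they use $\tilde O(d^2)$ function values (Protasov, 1996; Lee et al., 2018).

Neither guarantee fits an objective whose difficulty lies in a few directions. One kink makes $\kappa$ infinite, and one stiff direction should not cost $d^2$ queries. In practice such directions are learned by adapting a Gaussian distribution (Hansen and Ostermeier, 2001), with a low rank covariance model when $d$ is large (Loshchilov, 2014). Full covariance adaptation has been analyzed on quadratics (Akimoto, 2012; Glasmachers and Krause, 2022). We know of no comparable analysis of a limited-memory method on nonsmooth functions.

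The gap remains when gradients are given. On a quadratic, conjugate gradients pay one extra iteration for each large outlier eigenvalue (Axelsson and Lindskog, 1986). Methods that exploit the spectrum of a non-quadratic function assume a regular Hessian (Liu et al., 2023; Doikov et al., 2024). Dimension-free linear or nearly linear rates for nonsmooth functions are local (Davis and Jiang, 2022), or depend on the number of smooth pieces (Zhang and Sra, 2025). If the $k$ difficult directions are known, nesting an accelerated method inside a cutting plane method gives the *product* $\tilde O(k\sqrt{L/\mu})$ (Gladin et al., 2021). To our knowledge it was open whether the *sum* can be achieved beyond quadratics.

In this paper we achieve the sum without knowing the difficult directions. Our algorithm cuts a Gaussian distribution through its centroid, finds each cut by a line search, and discards all cuts after every $\tilde O(k)$ steps. It uses only the direction of a subgradient, so it can be run from comparisons. The closest algorithm is that of Bubeck and Lee (2016), which combines a center of a localization set with a line search and obtains the better of a gradient rate and a cutting plane rate in the full dimension.

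Section 2 defines the function class, and Subsection 2.1 explains why the direct reductions fall short. Section 3 gives the algorithm and its guarantees. Section 4 contains the analysis, with comparisons treated in Subsection 4.1. Section 5 concludes.

## 2 Convex Functions with Stiff Directions

Let $f:\mathbb R^d\to\mathbb R$ be convex and let $k\ge1$. We call $f$ **$(k,L)$-smooth** if there is a subspace $V$ of codimension at most $k$ such that every $x$ has a vector $p(x)\in V$ with
$$f(x+v)\le f(x)+\langle p(x),v\rangle+\tfrac L2\|v\|^2\qquad\text{for all }v\in V.\tag{1}$$
We write $P$ for the orthogonal projection onto $V$ and call the directions in $V^\perp$ stiff. The algorithm is never told $V$. The class contains the following examples.

- $f(x)=h(x)+\phi(Ax)$, where $h$ is convex with $L$-Lipschitz gradient, $A\in\mathbb R^{k\times d}$ and $\phi$ is any finite convex function. Take $V=\ker A$.
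- Any convex $f$ with $\nabla^2f\preceq H$ for a fixed matrix $H$. It is $(k,\lambda_{k+1}(H))$-smooth for every $k$, where $\lambda_i$ is the $i$-th largest eigenvalue and $\lambda_i=0$ for $i>d$.
- Every convex function, with $k=d$ and $L=0$.

We are given $x_0$ and $R$, and we compete with any point $x^*$ satisfying $\|x^*-x_0\|\le R$. In a run of $T$ steps, $G>0$ denotes a Lipschitz constant of $f$ on the ball of radius $D=18\sqrt TR$ around $x_0$. Our query bounds depend on $G$ only logarithmically. The notation $\tilde O$ hides powers of $\log(TGR/\epsilon)$ and, for comparisons, of $\log d$. Arithmetic is over the reals.

A **comparison** reveals whether $f(a)<f(b)$. A **$\theta$-direction oracle**, queried at $x$, returns a vector $n$ for which there exist $x'$, $g$ and $c$ with
$$\|x'-x\|\le\theta R,\qquad g\in\partial f(x'),\qquad c>0,\qquad\|g-cn\|\le\theta G.\tag{2}$$
An exact subgradient qualifies for every $\theta$. Subsection 4.1 builds this oracle from comparisons.

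### 2.1 Stiff Directions and Outlier Eigenvalues

For a quadratic, the stiff directions are the top eigenvectors. The analysis of conjugate gradients chooses a polynomial that vanishes at the corresponding eigenvalues. This argument has no counterpart when $f$ has kinks.

One might first estimate $V$ and then precondition. However, if $\phi$ is polyhedral, the Hessian of $h(x)+\phi(Ax)$ at a generic point says nothing about $A$. An estimate of $V$ would also have to be very accurate, because an arbitrarily small tilt destroys (1). Restricting $f$ to a random low dimensional subspace does not help either, since $f$ depends on all $d$ coordinates.

Knowing $V$ exactly does not remove the main obstacle. A nested method solves a new smooth problem for every cut in $V^\perp$, so the two costs multiply. To make them add, the same queries must serve both parts of the problem.

## 3 Gaussian Line Cutting

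This section describes our algorithm, Gaussian Line Cutting, and states its guarantees. For a convex set $K$ let
$$Z_K(u)=\Pr_{x\sim\mathcal N(u,\sigma^2I)}[x\in K].$$
Let $\bar w$ and $\Sigma$ be the mean and covariance of $\mathcal N(m,\sigma^2I)$ conditioned on $K$. We write $\mathrm{Center}(m,K)$ for any point $w$ with $\|\Sigma^{-1/2}(w-\bar w)\|\le1/(150T)$.

The intuition is as follows. After $N$ cuts through successive centers, $Z_K(m)$ is exponentially small in $N$. If $Z_K(x^*)$ is much larger, then the centroid of $K$ points from $m$ toward $x^*$. We can therefore move $m$ and forget the cuts. To keep $Z_K(x^*)$ large, we take each cut at the minimizer of $f$ between the previous iterate and the current center. Consecutive subgradients then differ little along $V$ unless $f$ decreases. The $k$ stiff directions are uncontrolled, but each costs only a logarithm.

---

**Algorithm 1** Gaussian Line Cutting

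**Require:** $x_0$, $R$, a block length $N$, a positive multiple $T$ of $N$, and $\theta\in(0,1/2]$.

1. Set $\sigma=6R/\sqrt T$ and $m_0=y_0=x_0$.
2. **For** $b=1,\dots,T/N$:
   - Set $K=\mathbb R^d$.
   - **For** $t=(b-1)N+1,\dots,bN$:
     - $w_t=\mathrm{Center}(m_{b-1},K)$.
     - $(y_t,n_t)=\mathrm{LineCut}(y_{t-1},w_t)$.
     - $K\leftarrow K\cap\{x:\langle n_t,x-w_t\rangle\le0\}$.
   - Set $K_b=K$ and $m_b=\frac12\big(m_{b-1}+\mathrm{Center}(m_{b-1},K_b)\big)$.
3. **Output** $y_T$.

**LineCut**$(y,w)$. Let $s=w-y$, and let $n(a)$ be the oracle's answer at $y+as$.

1. If $\langle n(0),s\rangle\ge0$, return $(y,n(0))$.
2. If $\langle n(1),s\rangle\le0$, return $(w,n(1))$.
3. Bisect $[0,1]$ to find $a<a'\le a+\theta$ with $\langle n(a),s\rangle<0\le\langle n(a'),s\rangle$. Return $y+as$ and the convex combination of $n(a)$ and $n(a')$ that is orthogonal to $s$.

---

Each step makes $O(\log(1/\theta))$ oracle calls, and the algorithm stores $O(N)$ vectors in $\mathbb R^d$.

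Computing a center needs no queries. The conditioned Gaussian differs from $\mathcal N(m,\sigma^2I)$ only in the span of at most $N$ normals. In that span the polyhedron has mass at least $4^{-N}$ by Lemma 4 below, so it contains a ball of radius $2^{-O(N)}\sigma$ within distance $O(\sigma\sqrt N)$ of the mean. Log-concave sampling therefore finds a center with high probability in time $\mathrm{poly}(T)$ and space $\mathrm{poly}(N)$, independently of $d$ (Bertsimas and Vempala, 2004; Lovász and Vempala, 2007).

Our main result is the following.

**Theorem 1.** *Run Algorithm 1 with a $\theta$-direction oracle on a convex function $f$. There is a universal constant $C_0$ such that, for every pair $(k,L)$ for which $f$ is $(k,L)$-smooth,*
$$f(y_T)-f(x^*)\le\max\left\{\frac{C_0LR^2}{T^2},\ \ 73\,GR\exp\Big(-\frac{N}{50(k+100)}\Big),\ \ 648\,\theta\,T^{3/2}GR\right\}.$$

The first term is the accelerated rate with the stiff directions removed. The second is a cutting plane rate in dimension $k$. The third is made negligible at logarithmic cost. Neither $k$ nor $L$ is an input, so one run obtains the best bound over all valid pairs.

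**Corollary 2.** *Let $0<\epsilon\le GR/3$ and $\Lambda=\log(GR/\epsilon)$. Error $\epsilon$ is reached within the following numbers of steps, each using $O(\log(TGR/\epsilon))$ oracle calls.*

*(a) If $f$ is $(k,L)$-smooth, $T=O(k\Lambda+\sqrt{LR^2/\epsilon})$ steps suffice, with $N=O(k\Lambda)$.*

*(b) If in addition $f(x)\ge f(x^*)+\frac\mu2\|x-x^*\|^2$ for all $x$, then $O(\Lambda)$ restarts of $T=O(k\Lambda+\sqrt{L/\mu})$ steps suffice, with $N=O(k\Lambda)$.*

*(c) If $f$ is convex and $\nabla^2f\preceq H$, then $T=O\big(\Lambda+(\Lambda R^2\operatorname{tr}H/\epsilon)^{1/3}\big)$ steps suffice.*

For the average logistic loss on data of norm at most one, we may take $G=1$ and $\operatorname{tr}H\le1/4$. Part (c) then gives $\tilde O((R^2/\epsilon)^{1/3})$ gradient evaluations, whereas the guarantee of accelerated gradient descent is $O((R^2/\epsilon)^{1/2})$.

Parts (a) and (c) match classical lower bounds (Nemirovski and Yudin, 1983). Against any deterministic method with $Q$ subgradient queries there are two convex instances in dimension $O(Q)$. One is $L$-smooth and forces error $\Omega(LR^2/Q^2)$. The other is $G$-Lipschitz and forces error $\Omega(GR/\sqrt Q)$. A convex function of $k$ coordinates is $(k,0)$-smooth. Hence $\Omega(k+\sqrt{LR^2/\epsilon})$ queries are necessary when $\epsilon\le GR/\sqrt k$ and $d$ and $G$ are large enough to admit these instances. The smooth instance has $\operatorname{tr}H=O(LQ)$, so the exponent $1/3$ in (c) is also optimal.

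## 4 Theoretical Analysis

We prove Theorem 1 from the statements below, whose proofs are in the appendix. The plan is to show that each block either brings $m_b$ closer to $x^*$ or increases the reciprocal of the optimality gap.

Several ingredients have precedents. Centroids of log-concave priors give margin bounds for online classification (Gilad-Bachrach et al., 2004), and log-determinants appear in the second order Perceptron (Cesa-Bianchi et al., 2005). Line searches couple the two sequences of an accelerated method in Nesterov et al. (2021). Cutkosky (2019) derives acceleration from slowly varying gradients.

The first lemma converts Gaussian measure into distance. It is what allows us to discard old cuts.

**Lemma 3.** *Let $K$ be convex with $Z_K(m)>0$, and let $\bar w$ be the exact centroid of $\mathcal N(m,\sigma^2I)$ conditioned on $K$. Then $\|\bar w-m\|^2\le2\sigma^2\log(1/Z_K(m))$, and for every $u$,*
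$$\Big\|\frac{m+\bar w}2-u\Big\|^2\le\|m-u\|^2+\sigma^2\Big(\log\frac1{Z_K(u)}-\frac12\log\frac1{Z_K(m)}\Big).$$

**Lemma 4.** *Whatever the oracle answers, $Z_K(m_{b-1})\ge4^{-N}$ throughout block $b$. All $w_t,y_t,m_b$ lie within $2\sigma T$ of $x_0$, and hence within $D=3\sigma T$ of $x^*$. If every normal in block $b$ is nonzero, then $Z_{K_b}(m_{b-1})\le(3/4)^N$.*

Next we record what the line search provides. Put $\delta=6\theta GD$.

**Lemma 5.** *For each $t\ge1$ there are a vector $g_t$ and a positive multiple $\hat g_t$ of $n_t$ such that $\|g_t\|\le G$, $\|g_t-\hat g_t\|\le\theta G$, and*
$$f(x)\ge f(y_t)+\langle g_t,x-y_t\rangle-\delta\quad\text{for all }x,\tag{3}$$
$$\langle g_t,y_{t-1}-y_t\rangle\ge-\delta,\qquad\langle g_t,w_t-y_t\rangle\ge-\delta.\tag{4}$$

To absorb these errors we define the adjusted gaps
$$\Delta_t=f(y_t)-f(x^*)+3\delta(T-t).$$
The quantity bounded in Theorem 1 is $\Delta_T$.

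**Lemma 6.** *The sequence $\Delta_t$ is decreasing, and for $t\ge2$,*
$$\|P(g_t-g_{t-1})\|^2\le4L(\Delta_{t-1}-\Delta_t).\tag{5}$$
*If $\Delta_T\ge6\delta T$, then $\Delta_0\le2GR$ and, for all $t\ge1$,*
$$\langle\hat g_t,w_t-x^*\rangle\ge\Delta_t/2.\tag{6}$$

So every cut leaves a margin around $x^*$, and the cuts vary slowly along $V$. The next theorem turns these two facts into a measure bound and is the core of the proof. It does not involve $d$, because a Gaussian perturbation of $x^*$ only has to survive the $N$ cuts that were actually made. It need not lie in a sublevel set of $f$.

**Theorem 7 (Survival bound).** *Suppose $\Delta_T\ge6\delta T$ and let $\Gamma=\log(73GR/\Delta_T)$. With $C_1=360000$, every block satisfies*
$$\log\frac1{Z_{K_b}(x^*)}\le(k+100)\Gamma+\frac N{40}+C_1\sigma^2L\Big(\frac1{\Delta_{bN}}-\frac1{\Delta_{(b-1)N}}\Big).$$

*Proof of Theorem 1.* If $\Delta_T<6\delta T=648\,\theta T^{3/2}GR$, we are done. Otherwise define $\Gamma$ as in Theorem 7. If $N<50(k+100)\Gamma$, rearranging gives the second term of the bound. We may therefore assume $(k+100)\Gamma\le N/50$.

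By (6) every normal is nonzero. Lemma 4 then gives
$$\tfrac12\log\big(1/Z_{K_b}(m_{b-1})\big)\ge\tfrac N2\log\tfrac43\ge\tfrac N7.$$
Let $m_b^\circ$ be the midpoint of $m_{b-1}$ and the exact centroid of $K_b$. By Lemma 10 in Appendix A, $\|m_b-m_b^\circ\|\le\sigma/(300T)$. Therefore
$$\|m_b-x^*\|^2-\|m_b^\circ-x^*\|^2\le2\|m_b-x^*\|\,\|m_b-m_b^\circ\|\le\frac{\sigma^2}{50}\le\frac{N\sigma^2}{50}.$$
Apply Lemma 3 with $u=x^*$, followed by Theorem 7. Since $\frac17-\frac1{40}-\frac2{50}\ge\frac1{18}$,
$$\|m_b-x^*\|^2\le\|m_{b-1}-x^*\|^2-\frac{N\sigma^2}{18}+C_1\sigma^4L\Big(\frac1{\Delta_{bN}}-\frac1{\Delta_{(b-1)N}}\Big).$$
Summing over the blocks and using $T\sigma^2=36R^2$ yields
$$0\le R^2-2R^2+C_1\sigma^4L/\Delta_T.$$
Hence $\Delta_T\le36^2C_1LR^2/T^2$, which is the first term with $C_0=36^2C_1$. ∎

### 4.1 Comparison Case

We now remove the need for subgradients. A convex function is almost linear on a tiny neighborhood of a randomly perturbed point, an observation used by Lee et al. (2018). On that neighborhood, ratios of partial derivatives can be found by bisection, as Zhang and Li (2024) do for smooth functions.

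**Lemma 8.** *Let $\eta\in(0,1)$ and let $x$ be within $2\sigma T$ of $x_0$. A vector satisfying (2) can be computed with probability at least $1-\eta$ from $O(d\log(d/\theta))$ comparisons and $O(d)$ memory.*

**Theorem 9.** *For any $\eta\in(0,1)$, each guarantee in Corollary 2 holds with probability at least $1-\eta$ using only comparisons, with $O(d\log^2(dTGR/\epsilon))$ comparisons per step. In particular, a $(k,L)$-smooth convex function is minimized to error $\epsilon$ with $\tilde O(k)$ stored vectors and*
$$\tilde O\Big(d\big(k+\sqrt{LR^2/\epsilon}\big)\Big)$$
*comparisons. Under the growth condition in Corollary 2(b), $\tilde O\big(d(k+\sqrt{L/\mu})\big)$ comparisons suffice.*

*Proof.* By Lemma 4, every query point satisfies the hypothesis of Lemma 8, whatever the earlier answers were. Divide $\eta$ by the maximum number of oracle calls, use fresh randomness in each call, and take a union bound. Each step makes $O(\log(1/\theta))$ calls, and Appendix D chooses $\theta$ with $\log(1/\theta)=O(\log(TGR/\epsilon))$. ∎

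Comparisons are unchanged by a strictly increasing transformation of $f$, so Theorem 9 also applies when the objective is such a transformation.

## 5 Conclusion

We showed that $k$ hidden directions of arbitrary convex behavior add only $\tilde O(k)$ steps to accelerated minimization. The algorithm stores $\tilde O(k)$ vectors, and each step needs $\tilde O(1)$ subgradients or $\tilde O(d)$ comparisons. The subgradient bound is optimal up to logarithmic factors. We have not proved a matching lower bound for comparisons, and our constants are far from practical. The linear rate also still depends on the smallest curvature $\mu$, so unusually flat directions are not discounted.

## A Preliminary

We use four published facts.

- **(F1)** For convex $K$, the function $u\mapsto Z_K(u)$ is log-concave. Marginals of log-concave densities are log-concave (Prékopa, 1973).
- **(F2)** The covariance of $\mathcal N(m,\sigma^2I)$ conditioned on a convex set is at most $\sigma^2I$ (Brascamp and Lieb, 1976).
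- **(F3)** A log-concave real random variable $X$ with mean zero and variance one has density at most one and satisfies $\Pr[X\le0]\ge1/e$ (Lovász and Vempala, 2007).
- **(F4)** Centered jointly Gaussian variables satisfy $\Pr[|X_i|\le a_i\text{ for all }i]\ge\prod_i\Pr[|X_i|\le a_i]$ (Šidák, 1967).

**Lemma 10.** *Let $w=\mathrm{Center}(m,K)$. Then $\|w-\bar w\|\le\sigma/(150T)$. Every halfspace with $w$ on its boundary has conditional probability between $1/4$ and $3/4$.*

*Proof.* The first claim follows from (F2). For the second, project the conditional distribution onto the normal of the halfspace and standardize it. The result is log-concave by (F1), and the threshold is within $1/150$ of zero. By (F3) each side has probability at least $1/e-1/150>1/4$. ∎

**Lemma 11.** *Let $U=[u_1,\dots,u_N]\in\mathbb R^{d\times N}$ and $\xi\sim\mathcal N(0,I)$. Then*
$$\Pr\big[\,|\langle u_t,\xi\rangle|\le3\text{ for all }t\,\big]\ge e^{-N/300}\det(I+U^\top U)^{-1/2}.$$

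*Proof.* Let $M=I+UU^\top$, so that $\det M=\det(I+U^\top U)$. Since $M\succeq I$, the density of $\xi$ is everywhere at least $(\det M)^{-1/2}$ times the density of $\mathcal N(0,M^{-1})$. Under the latter distribution, $\langle u_t,\cdot\rangle$ has variance $u_t^\top M^{-1}u_t\le1$. By (F4) the event has probability at least $0.997^N\ge e^{-N/300}$ under that distribution. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 3

Let $E$ denote expectation under $\mathcal N(m,\sigma^2I)$ conditioned on $K$. A change of mean and Jensen's inequality give
$$1\ge Z_K(\bar w)=Z_K(m)\,E\exp\Big(\frac{\langle\bar w-m,x-m\rangle}{\sigma^2}-\frac{\|\bar w-m\|^2}{2\sigma^2}\Big)\ge Z_K(m)\exp\frac{\|\bar w-m\|^2}{2\sigma^2}.$$
This is the first claim.

Differentiating under the integral gives $\nabla\log Z_K(m)=(\bar w-m)/\sigma^2$. By (F1),
$$\langle\bar w-m,u-m\rangle\ge\sigma^2\big(\log Z_K(u)-\log Z_K(m)\big).$$
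The second claim follows by inserting both bounds into
$$\Big\|\frac{m+\bar w}2-u\Big\|^2=\|m-u\|^2-\langle\bar w-m,u-m\rangle+\tfrac14\|\bar w-m\|^2.\qquad∎$$

### B.2 Proof of Lemma 4

By Lemma 10, a nonzero normal multiplies $Z_K(m_{b-1})$ by a factor in $[1/4,3/4]$. A zero normal leaves it unchanged. This proves both measure bounds.

By Lemmas 3 and 10, every center in block $b$ is within
$$\sigma\sqrt{2N\log4}+\sigma/150\le2\sigma\sqrt N$$
of $m_{b-1}$. Thus $\|m_b-m_{b-1}\|\le\sigma\sqrt N$, and all centers and means lie within $(T/N+1)\sigma\sqrt N\le2\sigma T$ of $x_0$. Each $y_t$ is a convex combination of $x_0$ and centers. Finally, $\|x^*-x_0\|\le R\le\sigma T$. ∎

### B.3 Proof of Lemma 5

Let $s=w_t-y_{t-1}$, so $\|s\|\le2D$. The returned normal has the form $n_t=\sum_i\alpha_in^{(i)}$, a convex combination of one or two oracle answers. Let $x'_i,g^{(i)},c_i$ be the corresponding objects in (2), and set
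$$c=\Big(\sum_i\frac{\alpha_i}{c_i}\Big)^{-1},\qquad g_t=\sum_i\frac{c\,\alpha_i}{c_i}\,g^{(i)},\qquad\hat g_t=c\,n_t.$$
Then $g_t$ is a convex combination of the $g^{(i)}$, and $\hat g_t$ is the same combination of the $c_in^{(i)}$. Hence $\|g_t\|\le G$ and $\|g_t-\hat g_t\|\le\theta G$.

We have $\|x_i'-y_t\|\le\theta R+\theta\|s\|\le3\theta D$. For every $x$,
$$f(x)\ge f(x_i')+\langle g^{(i)},x-x_i'\rangle\ge f(y_t)+\langle g^{(i)},x-y_t\rangle-2G\|x_i'-y_t\|.$$
Averaging over $i$ proves (3).

In each of the three cases of LineCut, both $\langle n_t,y_{t-1}-y_t\rangle$ and $\langle n_t,w_t-y_t\rangle$ are nonnegative. The same holds for $\hat g_t$. Replacing $\hat g_t$ by $g_t$ changes each inner product by at most $\theta G\|s\|\le\delta$. This proves (4). ∎

### B.4 Proof of Lemma 6

By (3) and (4), $f(y_{t-1})\ge f(y_t)-2\delta$. Thus $\Delta_{t-1}-\Delta_t\ge\delta$.

Let $p=p(y_{t-1})$. For $v\in V$, bound $f(y_{t-1}+v)$ from above by (1). Bound it from below by (3) at time $t-1$, and separately by (3) and (4) at time $t$. This gives
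$$\langle Pg_{t-1}-p,v\rangle\le\delta+\tfrac L2\|v\|^2,$$
$$\langle Pg_t-p,v\rangle\le f(y_{t-1})-f(y_t)+2\delta+\tfrac L2\|v\|^2.$$
Optimizing over $v\in V$,
$$\|Pg_{t-1}-p\|^2\le2L\delta,\qquad\|Pg_t-p\|^2\le2L\big(f(y_{t-1})-f(y_t)+2\delta\big).$$
Twice the sum of the right sides is $4L(\Delta_{t-1}-\Delta_t)$, which proves (5).

Now assume $\Delta_T\ge6\delta T$. Then $\Delta_0\le GR+3\delta T\le GR+\Delta_0/2$, so $\Delta_0\le2GR$. Using (3) at $x^*$, (4), and $\theta G\|w_t-x^*\|\le\delta$,
$$\langle\hat g_t,w_t-x^*\rangle\ge f(y_t)-f(x^*)-3\delta\ge\Delta_t-3\delta T\ge\Delta_t/2.\qquad∎$$

## C Proof of Theorem 7

Fix a completed block and renumber its steps $1,\dots,N$. In this proof $\Delta_T$ still denotes the final gap of the whole run. By Lemma 6, all gaps lie in $[\Delta_T,2GR]$. Define
$$u_t=6\sigma\hat g_t/\Delta_t,\qquad U=[u_1,\dots,u_N].$$
If $\langle u_t,\xi\rangle\le3$ for all $t$, then (6) shows that $x^*+\sigma\xi\in K_b$. The cuts are now fixed, so Lemma 11 applies and gives
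$$\log\frac1{Z_{K_b}(x^*)}\le\frac N{300}+\frac12\log\det(I+U^\top U).\tag{7}$$

**The stiff directions.** We have $\|\hat g_t\|\le2G$, $N\sigma^2\le36R^2$ and $\Delta_T\le2GR$. Hence
$$1+\sum_t\|u_t\|^2\le1+(72GR/\Delta_T)^2\le e^{2\Gamma}.\tag{8}$$
Write $I+U^\top U=M+B$, with $M=I+U^\top PU$ and $B=U^\top(I-P)U$. The matrix $M^{-1/2}BM^{-1/2}$ is positive semidefinite, has rank at most $k$, and has norm at most $\sum_t\|u_t\|^2$. Therefore
$$\log\det(I+U^\top U)\le\log\det M+2k\Gamma.\tag{9}$$

**The smooth directions.** We subtract from each column a prediction made from the previous $\ell=50$ columns. Let $e_t$ be the standard basis of $\mathbb R^N$. Put $a_t=e_t$ for $t\le\ell$, and
$$a_t=e_t-\frac1\ell\sum_{s=t-\ell}^{t-1}\frac{\Delta_s}{\Delta_t}\,e_s\qquad\text{for }t>\ell.$$
The matrix $A=[a_1,\dots,a_N]$ is triangular with unit diagonal. Hadamard's inequality gives
$$\det M=\det(A^\top MA)\le\prod_{t=1}^N\big(\|a_t\|^2+\|PUa_t\|^2\big).\tag{10}$$
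By (8), each factor with $t\le\ell$ is at most $e^{2\Gamma}$.

Fix $t>\ell$ and write
$$r_t=\frac{\Delta_{t-\ell}}{\Delta_t}\ge1,\qquad q_t=\frac1{\Delta_t}-\frac1{\Delta_{t-\ell}}\ge0.$$
Then $\|a_t\|^2\le1+r_t^2/\ell$ and
$$Ua_t=\frac{6\sigma}{\Delta_t}\cdot\frac1\ell\sum_{s=t-\ell}^{t-1}(\hat g_t-\hat g_s).$$
For each $s$ in this sum, (5) and the Cauchy–Schwarz inequality give
$$\|P(g_t-g_s)\|^2\le4\ell L(\Delta_{t-\ell}-\Delta_t).$$
Passing from $g$ to $\hat g$ changes the difference by at most $2\theta G$. Thus
$$\|PUa_t\|^2\le\frac{36\sigma^2}{\Delta_t^2}\Big(8\ell L(\Delta_{t-\ell}-\Delta_t)+8\theta^2G^2\Big)\le288\,\ell\sigma^2L\,r_tq_t+\frac1\ell.$$
The last step uses $\Delta_t\ge6\delta T=108\,\theta G\sigma T^2$ and $T\ge t>50$. The $t$-th factor in (10) is therefore at most
$$r_t^2\Big(1+\frac2\ell+288\,\ell\sigma^2L\,q_t\Big).$$

**Summation.** For a nondecreasing sequence $F_t$ we have $\sum_{t>\ell}(F_t-F_{t-\ell})\le\ell(F_N-F_1)$. Applying this to $\log(1/\Delta_t)$ and to $1/\Delta_t$ gives
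$$\sum_{t>\ell}\log r_t\le\ell\Gamma,\qquad\sum_{t>\ell}q_t\le\ell\Big(\frac1{\Delta_N}-\frac1{\Delta_1}\Big).$$
Taking logarithms in (10) and using $\log(1+z)\le z$,
$$\log\det M\le4\ell\Gamma+\frac{2N}\ell+288\,\ell^2\sigma^2L\Big(\frac1{\Delta_N}-\frac1{\Delta_1}\Big).$$
Insert this into (9) and (7). We have $2\ell=100$, $144\ell^2=C_1$ and $\frac1{50}+\frac1{300}\le\frac1{40}$. The gap just before the block is at least $\Delta_1$, so returning to the original numbering gives the theorem. ∎

## D Proof of Corollary 2

(a) Take $N=\lceil50(k+100)\log(73GR/\epsilon)\rceil$. Let $T$ be the least positive multiple of $N$ with $T^2\ge C_0LR^2/\epsilon$, and set $\theta=\epsilon/(648\,T^{3/2}GR)$. All three terms in Theorem 1 are then at most $\epsilon$.

(b) Keep this $N$. Let $T$ be its least positive multiple with $T^2\ge8C_0L/\mu$, and define $\theta$ by the same formula. Stage $j=0,1,\dots$ runs Algorithm 1 from the previous output with radius $R_j=2^{-j}R$.

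If stage $j$ starts within $R_j$ of $x^*$, its working ball lies inside that of stage $0$, so the same $G$ applies. Theorem 1 bounds its error by $\max\{\mu R_j^2/8,\epsilon\}$. We stop after the first stage with $\mu R_j^2/8\le\epsilon$. At every earlier stage, the growth condition places the output within $R_j/2$ of $x^*$, which continues the induction. The growth condition at distance $R$ from $x^*$ also gives $\mu R^2/2\le GR$. Hence there are $O(\Lambda)$ stages.

(c) The function is $(k,\operatorname{tr}H/k)$-smooth for every $k\ge1$. Put $X=R^2\operatorname{tr}H/\epsilon$ and $k=\max\{1,\lceil(X/\Lambda^2)^{1/3}\rceil\}$. Then $k\Lambda\le\Lambda+(X\Lambda)^{1/3}$ and $\sqrt{X/k}\le(X\Lambda)^{1/3}$. Now apply (a). ∎

## E Proof of Lemma 8

Set
$$\rho=\frac{\theta R}{\sqrt d},\qquad\tau=\frac{\eta\rho\theta}{16d^{3/2}},\qquad\gamma=\frac{\theta G}{4\sqrt d}.$$
Draw $x'$ uniformly from $x+[-\rho,\rho]^d$. Then $\|x'-x\|\le\theta R$, and $g=\nabla f(x')$ exists almost surely. All points used below lie in the ball on which $f$ is $G$-Lipschitz. Here $e_i$ denotes the standard basis of $\mathbb R^d$.

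**Local linearity.** The function
$$W(v)=f(x'+\tau v)-f(x')-\tau\langle g,v\rangle$$
is convex and nonnegative. On $\{\|v\|_1\le2\}$ it is therefore at most $\max_iS_i$, where
$$S_i=W(2e_i)+W(-2e_i)=f(x'+2\tau e_i)+f(x'-2\tau e_i)-2f(x').$$
Fix all coordinates of $x'$ except $z=x'_i-x_i$, and let $\psi(z)=f(x'+2\tau e_i)-f(x')$. Then $|\psi|\le2\tau G$ and $S_i=\psi(z)-\psi(z-2\tau)$. The average of $S_i$ over $z$ is
$$\frac1{2\rho}\Big(\int_{\rho-2\tau}^{\rho}\psi-\int_{-\rho-2\tau}^{-\rho}\psi\Big)\le\frac{4\tau^2G}\rho.$$
By Markov's inequality and a union bound, $\max_iS_i\le\tau\gamma$ except with probability $4d\tau G/(\rho\gamma)=\eta$. Assume this event.

To *test* a vector $v$ with $\|v\|_1\le2$, ask whether $f(x'+\tau v)<f(x')$. The answer yes implies $\langle g,v\rangle<0$. The answer no implies $\langle g,v\rangle\ge-\gamma$.

**Recovering the direction.**

1. Test each $e_i$. Put $s_i=-1$ on yes and $s_i=1$ on no. The numbers $a_i=s_i\langle g,e_i\rangle$ satisfy $a_i\ge-\gamma$.
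2. Scan the coordinates while keeping a leader $j$. For each new $i$, test $s_je_j-s_ie_i$ and make $i$ the leader on yes. The leader's value never decreases, so the final leader satisfies $a_i\le a_j+\gamma$ for all $i$.
3. For each $i\ne j$, maintain an interval $[\alpha_i,\beta_i]$ such that
$$\alpha_ia_j-\gamma\le a_i\le\beta_ia_j+\gamma.$$
The interval $[0,1]$ qualifies. For its midpoint $z$, test $s_ie_i-zs_je_j$, and set $\beta_i=z$ on yes and $\alpha_i=z$ on no. After $\lceil\log_2(4\sqrt d/\theta)\rceil$ tests the length is at most $\gamma/G$. Hence $|a_i-\alpha_ia_j|\le2\gamma$.

Return $n=s_je_j+\sum_{i\ne j}s_i\alpha_ie_i$. The number $c=\max\{a_j,\gamma\}$ is positive and within $2\gamma$ of $a_j$. Every coordinate of $g-cn$ is thus at most $4\gamma$ in absolute value, and
$$\|g-cn\|\le4\gamma\sqrt d=\theta G.$$
The procedure uses $O(d\log(d/\theta))$ comparisons and stores $O(d)$ numbers. ∎
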